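# Estimation of a Flat Mode of a Density Which Is Smooth Only at the Mode

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bounded densities on $\mathbf R^d$ which have a Taylor expansion of order $s>2$ at the mode and drop from their maximum at least like the power $\beta\ge2$ of the distance. The Hessian may be singular, and no smoothness is required at other points. For all $s\ne\beta$ we determine the minimax rate for the location of the mode. When $s<\beta$ it is $n^{-1/\nu}$ with $2\nu=\beta(d+4)+2-\min(s,4)$, which is polynomially slower than under Hölder smoothness. When $\beta>4$ the exponent is constant for $4\le s<\beta$ and jumps at $s=\beta$. For even $s=\beta\ge6$ it jumps as the Taylor constant crosses one half of the growth constant. On a bounded range of indices with $s\neq\beta$ and $s$ bounded away from 2, adaptation is free when $s<\min(\beta,4)$, and costs exactly a logarithmic factor at the other interior pairs. The lower bounds assume that the expansion is imposed on a small enough ball and that the uniform bound for the densities is at least 2.

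**Mathematics Subject Classifications:** 62G05, 62G20

**Key Words:** Adaptive estimation, Minimax risk, Mode, Singular Hessian, Taylor class.

## 1 Introduction

Since Parzen (1962), the mode has mostly been studied for densities with a nonsingular Hessian. For Hölder smoothness $s$ the minimax rate is then $n^{-(s-1)/(2s+d)}$, see Hasminskii (1979), Tsybakov (1990), and Donoho and Liu (1991). Klemelä (2005) replaced the Hölder condition by a Taylor condition at a single point, the mode itself, and kept only second order conditions elsewhere. He observed that the minimax rate is unchanged. Extending Lepski (1992), he also found that adaptation to $s$ costs a logarithmic factor.

We ask whether smoothness at the mode is still as good as smoothness around the mode when the Hessian may be singular. We replace nonsingularity by the requirement that the density drops at least like the power $\beta$ of the distance from the mode. The answer is negative when $2<s<\beta$. The rate is then polynomially slower, and derivatives beyond the fourth are useless until $s$ reaches $\beta$. The price of adaptation changes too: it disappears when $s<\min(\beta,4)$.

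Upper bounds under growth conditions were given by Vieu (1996), Abraham, Biau and Cadre (2004), and Herrmann and Ziegler (2004). Balabdaoui, Rufibach and Wellner (2009) treated flat modes of univariate log-concave densities. The closest minimax result is due to Arias-Castro, Qiao and Zheng (2022). They obtain the rate $n^{-1/(2\beta+d)}$, adaptively in $\beta$, when the drop is bounded both above and below by the same power $\beta$. That excludes peaks which are sharp in some directions and flat in others, and nearly tied double peaks, and these determine our rates. Yamasaki and Tanaka (2023, Section 3.3) mention the rate of the kernel mode estimator at a multivariate singular peak as an open problem. To our knowledge, the minimax problem which combines a Taylor condition with one-sided growth has not been studied.

Our main estimator is a moving window estimator, as in Chernoff (1964), with needle-shaped windows. The window is selected by pairwise comparisons, as in the T-estimators of Birgé (2006), with scale-dependent penalties in the spirit of Dümbgen and Spokoiny (2001). The new ingredient is that the penalty of a window depends on the radius up to which the data confirm its curvature. This removes all logarithmic factors. The number 4 enters because nonnegativity lets the second and fourth order terms of a function control the third, a device familiar from Fefferman and Phong (1978).

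We write $\|x\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $|E|$ for the volume of $E$. The average of $f$ over $E$ is $\bar f(E)$, and $v_d=|B(0,1)|$.

Section 2 states the results, Section 3 illustrates them, and Section 4 contains the proofs.

## 2 Results

We observe $n$ i.i.d. vectors with density $f$ on $\mathbf R^d$, $d\ge1$. Fix $L,b,f^*>0$, $0<r\le1$, and $p\ge1$. For $s>2$ and $\beta\ge2$, let $\mathcal F_{s,\beta}$ be the set of densities $f\le f^*$ for which there are a point $x_f\in B(0,1)$ and a polynomial $P_f$ of degree less than $s$ such that

$$|f(x_f+x)-P_f(x)|\le L\|x\|^s,\qquad \|x\|\le r, \tag{1}$$

$$f(x_f)-f(x_f+x)\ge b\min(\|x\|,r)^\beta,\qquad x\in\mathbf R^d. \tag{2}$$

Condition (1) is a local version of the Taylor condition of Klemelä (2005). The normalized risk of an estimator $x_n$ is

$$\mathcal R_{s,\beta}(x_n,\psi)=\sup_{f\in\mathcal F_{s,\beta}}E_f\left(\psi^{-p}\|x_n-x_f\|^p\right).$$

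We call $\psi=\psi_n$ the minimax rate if $\inf_{x_n}\mathcal R_{s,\beta}(x_n,\psi)$ stays bounded away from $0$ and $\infty$ as $n\to\infty$. Our upper bounds hold for all values of the constants. The lower bounds need the class to be rich enough.

**Assumption 1** *$f^*\ge2$ and $r\le r_0$, where $r_0>0$ is specified in Section 4.5. It depends on $d,L,b,s,\beta$, and only on $d,b$ if $L\ge256b$.*

Put $\sigma=\min(s,4)$ and

$$\nu=\nu(s,\beta)=\begin{cases}\{\beta(d+4)+2-\sigma\}/2, & s<\beta,\\ (\beta-1)(2s+d)/(s-1), & 4\le\beta<s,\\ (2s+d)/(s-1), & \beta<\min(s,4).\end{cases} \tag{3}$$

**Theorem 1** *Let $s\ne\beta$ and let Assumption 1 hold. The minimax rate on $\mathcal F_{s,\beta}$ is $n^{-1/\nu}$.*

**Remark 1.** Suppose that $f$ also belongs to a Hölder ball of order $s$. By (2), the maximizer $\hat x$ of a kernel estimator $f_n$ satisfies $b\min(\|\hat x-x_f\|,r)^\beta\le2\|f_n-f\|_\infty$. The usual sup-norm bound then gives the rate $(\log n/n)^{1/\nu'}$ with $\nu'=2\beta+d\beta/s$. For $2<s<\beta$,

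$$\nu-\nu'=\frac{d\beta(s-2)}{2s}-\frac{\sigma-2}{2}>0 .$$

Thus Taylor and Hölder classes have different exponents in this whole region.

For $\beta>4$, the value of $\nu$ is $\beta(d+4)/2-1$ for all $s\in[4,\beta)$, while its limit as $s\downarrow\beta$ is the smaller number $2\beta+d$. Both values occur at $s=\beta$.

**Theorem 2** *Let $s=\beta>4$ and let Assumption 1 hold.*

1. *If $L<b/2$, the minimax rate is $n^{-1/(2\beta+d)}$.*
2. *If $L>b$, or if $\beta$ is an even integer and $L>b/2$, the minimax rate is $n^{-1/(\beta(d+4)/2-1)}$.*

We now define the estimators. It affects only constants to assume that there are two independent samples of size $n$. Let $\hat f_j(E)$ be the number of points of sample $j$ in $E$, divided by $n|E|$.

**The window estimator.** For $\lambda>0$ put

$$\epsilon_\lambda=(\lambda/n^2)^{1/(d+4)},\qquad \ell_\lambda=(\epsilon_\lambda/\lambda)^{1/2}. \tag{4}$$

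For $\lambda\le1$ and a unit vector $u$, let $W(\lambda,u)$ be the centered ellipsoid with semi-axis $\ell_\lambda$ along $u$ and semi-axes $\sqrt{\epsilon_\lambda}$ orthogonal to $u$. Its volume is $v_d/(n\epsilon_\lambda^2)$.

A *window* is a triple $(z,\lambda,u)$, identified with the set $E=z+W(\lambda,u)$. Here $z\in n^{-1}\mathbf Z^d\cap B(0,2)$, $\lambda\in\{1,1/2,1/4,\dots\}$ with $\ell_\lambda\le1$, and $u$ belongs to a fixed minimal $1/n$-net of the sphere. Let $E^+=z+\Gamma W(\lambda,u)$, where $\Gamma=\log^2n$. Order the windows by decreasing $\hat f_1(E^+)$, breaking ties by a fixed rule.

The *isolation radius* $T(E)$ is the largest $T=2^{-j}\in(1/n,1]$ such that

- **(I1)** $E$ precedes all other windows with the same $\lambda$ whose centers lie in $B(z,T)$;
- **(I2)** $\hat f_1(E+y)\le\hat f_1(E)-\lambda\|y\|^2+\epsilon_\lambda\log n$ for all $y\in n^{-1}\mathbf Z^d\cap B(0,T)$.

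If there is no such $T$, put $T(E)=1/n$. Define

$$S(E,\Delta)=\hat f_2(E)-\epsilon_\lambda\log^2\left(2+\Delta/T(E)\right).$$

We say that $E'$ *beats* $E$ if $S(E',\Delta)\ge S(E,\Delta)$ for $\Delta=\operatorname{diam}(E\cup E')$. Let $V(E)$ be the largest value of $\operatorname{diam}(E\cup E')$ over the windows $E'$ which beat $E$. The estimator $\check x_n$ is the center of a window minimizing $V$.

This estimator uses none of $s,\beta,L,b,r,f^*,p$. It attains the minimax rate whenever $s<\beta$.

**The adaptive estimator.** Fix $2<s_*<4<s^*<\infty$ and put $\tilde n=n/\log n$. Let $\mathcal E_n$ be a family of polynomially many ellipsoids such that every ellipsoid in $B(0,3)$ differs from one of them by a set of volume at most $1/n$. Such a family is obtained by rounding centers and matrices. A density $g$ is *accepted* if

$$|\hat f_1(E)-\bar g(E)|\le A(\tilde n|E|)^{-1/2}\quad\text{for all }E\in\mathcal E_n\text{ with }\tilde n|E|\ge1,$$

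where $A=A(d,f^*,p)$ is a large constant.

Let $\mathcal S$ be the set of $s\in[s_*,s^*]$ for which $\bigcup_\beta\mathcal F_{s,\beta}$ contains an accepted density. Choose $\hat s\in\mathcal S$ with $\hat s\ge\sup\mathcal S-1/\log n$, and with $\hat s\ge4$ if possible. Let $\tilde x_n$ be the mode of an accepted density in $\bigcup_\beta\mathcal F_{\hat s,\beta}$. If $\mathcal S$ is empty, put $\hat s=s_*$ and $\tilde x_n=0$. These choices are functions of finitely many counts, so they are measurable. Taking a most regular density compatible with the data is an idea found in Donoho (1988). We make no claim about the computational cost of this step.

With $\nu_*=s_*(d+3)/2+1$, define

$$x_n^*=\begin{cases}\tilde x_n&\text{if }\hat s\ge4\text{ or }\|\tilde x_n-\check x_n\|\le n^{-1/\nu_*},\\ \check x_n&\text{otherwise.}\end{cases}$$

This estimator uses the constants of the class, but not $s$ or $\beta$.

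**Theorem 3** *For each $s\in[s_*,s^*]$ and each $\beta\ge2$ with $\beta\ne s$, we have $\limsup_{n\to\infty}\mathcal R_{s,\beta}(x_n^*,\psi)<\infty$, where*

$$\psi=\begin{cases}n^{-1/\nu}&\text{if }s<\min(\beta,4),\\ (\log n/n)^{1/\nu}&\text{otherwise.}\end{cases}$$

**Theorem 4** *Let Assumption 1 hold, let $s>\beta$ or $4\le s<\beta$, and let $\nu=\nu(s,\beta)$. Suppose that $\limsup_{n}\mathcal R_{s',\beta}(x_n,n^{-a-1/\nu})<\infty$ for some $s'>\max(s,\beta)$ and $a>0$. Then*

$$\liminf_{n\to\infty}\mathcal R_{s,\beta}\left(x_n,(\log n/n)^{1/\nu}\right)>0 .$$

**Remark 2.** We have $\nu(s',\beta)<\nu(s,\beta)$ in Theorem 4. Hence that theorem applies to every estimator which is minimax up to logarithmic factors on $\mathcal F_{s',\beta}$. In particular, the logarithm in Theorem 3 cannot be reduced at any pair with $\max(s,\beta)<s^*$ without a polynomial loss on a smoother class.

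## 3 Examples

**A double peak.** The following example explains the exponent for $4\le s<\beta$. The details are in Section 4.5. Write $x=(t,y)\in\mathbf R\times\mathbf R^{d-1}$, and suppose that near the origin

$$1-f(x)=\|x\|^2\|x-(\delta,0)\|^2+\|y\|^2 .$$

There are two peaks of equal height, with curvature of order $\delta^2$ in the direction $t$ and of order 1 in the other directions. To satisfy (2) we lower one of them by a multiple of $\delta^\beta$. This changes $f$ only on a needle of length $\delta^{\beta/2-1}$ and width $\delta^{\beta/2}$. The two possible choices are therefore at squared $L_2$ distance of order $\delta^{\beta(d+4)/2-1}$.

Seen from the remaining peak, the change is a dent of depth $\delta^\beta$ at distance $\delta$. Condition (1) permits such a dent for every $s<\beta$ and forbids it for $s>\beta$. A Hölder condition would force the dent to have width at least $\delta^{\beta/s}$ in every direction.

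**Numerical values.** For $d=2$ and $\beta=6$ the minimax rates are as follows.

| $s=3$ | $4\le s<6$ | $s=6$, $L>b/2$ | $s=6$, $L<b/2$ | $s=7$ |
|---|---|---|---|---|
| $n^{-2/35}$ | $n^{-1/17}$ | $n^{-1/17}$ | $n^{-1/14}$ | $n^{-3/40}$ |

## 4 Proofs of the results

Positive constants $c,C$ may change from line to line. They may depend on the parameters of the class and on $p,s_*,s^*$, but not on $n$ or $f$. We take $n$ large, uniformly over the class. We write

$$\phi(x)=f(x_f)-f(x_f+x),\qquad D_f(E)=f(x_f)-\bar f(E),\qquad R_f(E)=\sup_{x\in E}\|x-x_f\|.$$

### 4.1 Preliminary Lemmas

By equivalence of norms and affine invariance, every nonnegative polynomial $q$ of degree two and every ellipsoid $E$ satisfy

$$\sup_Eq\le C\,\bar q(E). \tag{5}$$

**Lemma 5** *Let $f\in\mathcal F_{s,\beta}$. There is a quadratic form $Q=Q_f$ with $0\le Q(x)\le C\|x\|^2$ such that*

$$|\phi(x)-Q(x)|\le Q(x)/N+CN\|x\|^\sigma,\qquad x\in\mathbf R^d,\ N\ge1. \tag{6}$$

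*If $E$ is an ellipsoid, $R=R_f(E)\le5$, and $Q^*=\sup_{x\in E}Q(x-x_f)$, then*

$$D_f(E)\le C(Q^*+R^\sigma),\qquad Q^*\le C(D_f(E)+R^\sigma), \tag{7}$$

$$D_f(E)\ge cR^\beta. \tag{8}$$

*The constants in (6) and (7) are free of $\beta$ and uniform over bounded $s$. If $\beta<\sigma$, then (2) holds with exponent 2 and a smaller constant $b$.*

*Proof.* The polynomial $P_f$ is bounded by $f^*+L$ on $B(0,r)$, so its coefficients are bounded. Since $\phi\ge0=\phi(0)$, we obtain $|\phi-Q-H|\le C\|x\|^\sigma$ on $B(0,r)$. Here $Q$ is a nonnegative quadratic form and $H$ is a cubic form, with $H=0$ if $\sigma\le3$. The inequality extends to $\mathbf R^d$, because $\phi$ is bounded and $Q+H$ has degree less than $\sigma$. From $\phi(\pm Nx)\ge0$ we get $N^3|H(x)|\le N^2Q(x)+CN^\sigma\|x\|^\sigma$, which gives (6). Then (7) follows from (5) and (6) with $N=2$.

For (8), shrink $E$ by the factor $1/4$ about its point farthest from $x_f$. This gives a subset of relative volume $4^{-d}$ at distance at least $R/2$ from $x_f$, and (2) applies.

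Let $\beta<\sigma$. Comparing (2) and (6) on a sphere of small fixed radius gives $Q(x)\ge c\|x\|^2$. By (6), $\phi(x)\ge c\|x\|^2$ on a fixed ball. Outside that ball we use (2). □

For $0<\lambda\le1$ we will often use the following consequence of $Q(x+y)\le2Q(x)+2Q(y)$:

$$Q(u)\le C\lambda\quad\Longrightarrow\quad\sup_{W(\lambda,u)}Q\le C\epsilon_\lambda. \tag{9}$$

**Lemma 6** *For a set $E$ and $0\le\theta\le\sqrt{n|E|}$,*

$$P_f\left(\sqrt{n|E|}\,|\hat f_j(E)-\bar f(E)|>x\right)\le2\exp(f^*\theta^2-\theta x).$$

*Proof.* Apply Markov's inequality to the binomial moment generating function, and use $e^v-1-v\le v^2$ for $|v|\le1$. □

### 4.2 The window estimator

In this section we assume only $\sigma<\beta$, and $\nu$ is given by the first line of (3). We move the origin to $x_f$ and drop the subscript $f$. Put

$$\delta=n^{-1/\nu},\quad\lambda_*=\delta^{\sigma-2},\quad\lambda_0=\lambda_*(\log n)^{-2(d+4)},\quad\gamma=\frac{\sigma-2}{d+4},\quad a=\frac{\beta-\sigma}{6\nu}.$$

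Direct calculation gives, for any fixed $c>0$,

$$\epsilon_\lambda=\delta^\beta(\lambda/\lambda_*)^{1/(d+4)},\qquad\ell_{\lambda_*}=\delta n^{-3a}\ge n^{-1/5},\qquad\ell_\lambda\le\delta n^{-2a}\ \text{ for }\lambda\ge c\lambda_0. \tag{10}$$

Every window satisfies $n^{-1/2}\le\epsilon_\lambda\le\lambda$ and $R(E)\le4$, and there are at most $n^C$ windows.

Let $\Omega$ be the event that, for all windows $E$ and all $y\in n^{-1}\mathbf Z^d\cap B(0,1)$,

$$|\hat f_1(E+y)-\bar f(E+y)|\le\tfrac14\epsilon_\lambda\log n,\qquad|\hat f_1(E^+)-\bar f(E^+)|\le\epsilon_\lambda.$$

Lemma 6, with $\theta$ a small multiple of $\log n$, gives $P_f(\Omega^c)\le\exp(-c\log^2n)$.

We first find a good reference window.

**Lemma 7** *On $\Omega$ there is a window $E_0$, determined by $f$ and the first sample, with $R(E_0)\le\delta$ and the following property. If $\epsilon_0$ is its value of $\epsilon_\lambda$, then for every window $E$ with $k=R(E)/\delta\ge1$,*

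$$D(E_0)+\epsilon_0\log^2\left(2+2R(E)/T(E_0)\right)\le CD(E)/k. \tag{11}$$

*Proof.* Let $\mu$ be the smallest eigenvalue of $Q$. Let $u_1$ be a point of the net within $1/n$ of a corresponding unit eigenvector, so that $Q(u_1)\le2\mu+Cn^{-2}$. Let $z_1$ be a grid point nearest to the mode. In each case below we choose a dyadic $\lambda$ and write $\ell=\ell_\lambda$.

*Case $\mu\le\lambda_0$.* Take $\lambda\in[\lambda_0,2\lambda_0)$ and $E_0=(z_1,\lambda,u_1)$. By (10), $R(E_0)\le2\ell\le\delta$ and $\ell^\sigma=\epsilon_0\ell^{\sigma-2}/\lambda\le\epsilon_0$. Hence $D(E_0)\le C\epsilon_0$ by (7) and (9). Since $T(E_0)\ge1/n$, the left side of (11) is at most $C\epsilon_0\log^2n\le C\delta^\beta$. Now (11) follows from (8).

*Case $\mu>\lambda_0$.* Put $\tau=c_1\mu^{1/(\sigma-2)}$. By (6) with $N=2$, we can take $c_1$ so small that $\tau\le1$ and

$$Q/4\le\phi\le2Q\quad\text{on }B(0,\tau). \tag{12}$$

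Take $\lambda\in(c_2\mu/2,c_2\mu]$, where $c_2\le1/8$ is so small that $\lambda\le1$. By (10), $\ell\le\tau n^{-a}$.

Consider the windows with this $\lambda$ and with center in $B(0,\tau/2)$. Their enlargements lie in $B(0,\tau)$. Let $E_0=(z_0,\lambda,u_0)$ be the first of them in the ordering. Let $q(u)$ be the average of $Q$ over $W(\lambda,u)$, let $u_2$ minimize $q$ over the net, and let $E_2=(z_1,\lambda,u_2)$. By (9), $q(u_2)\le q(u_1)\le C\epsilon_0$. On $\Omega$,

$$D(E_0^+)\le D(E_2^+)+2\epsilon_0. \tag{13}$$

By (5), (12) and (13), $Q\le C\Gamma^2\epsilon_0$ on $E_0^+\cup E_2^+$, and so $\|x\|\le C\Gamma\ell$ there. On this set, (6) with $N=\Gamma^2$ gives

$$|\phi-Q|\le C\epsilon_0+C\Gamma^{2+\sigma}\epsilon_0(\ell/\tau)^{\sigma-2}\le C\epsilon_0 .$$

The average of $Q$ over $z+\Gamma W(\lambda,u)$ is $Q(z)+\Gamma^2q(u)$. Therefore (13) implies

$$Q(z_0)+\Gamma^2q(u_0)\le\Gamma^2q(u_2)+C\epsilon_0.$$

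Since $q(u_0)\ge q(u_2)$, both $Q(z_0)$ and $q(u_0)$ are at most $C\epsilon_0$. By (5) and (12), $D(E_0)\le C\epsilon_0$ and $R(E_0)\le C\ell\le\delta$.

Next, $E_0$ satisfies (I1) for every $T\le\tau/4$. For $\|y\|\le\tau/4$, (12) gives

$$D(E_0+y)\ge Q(z_0+y)/4\ge\mu\|y\|^2/8-C\epsilon_0 .$$

Hence (I2) also holds on $\Omega$, and $T(E_0)\ge\tau/8$.

Let $R=R(E)$. If $R\ge\tau$, then by (10) the left side of (11) is at most

$$C\epsilon_0(R/\tau)^\gamma\le C\delta^\beta(\tau/\delta)^\gamma(R/\tau)^\gamma=C\delta^\beta k^\gamma.$$

Now (8) applies, because $\beta-\gamma\ge1$. If $R<\tau$, the left side is at most $C\epsilon_0$, while (5) and (12) give $D(E)\ge c\mu R^2\ge c\lambda\ell^2k^2=c\epsilon_0k^2$. □

The next lemma shows that a well isolated window far from the mode has little noise compared with its deficit.

**Lemma 8** *Let $E$ be a window with $R=R(E)=k\delta\ge\delta$ and $J=\max(1,R/T(E))\le n^a$. Put $\bar\lambda=R^{\sigma-2}J^2$. Then $T(E)>1/n$, and on $\Omega$,*

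$$\frac{\epsilon_\lambda}{D(E)}\le\frac{CJ}{k}\min\left(\frac\lambda{\bar\lambda},\frac{\bar\lambda}\lambda\right)^{1/(d+4)}.$$

*Proof.* Put $T=R/J=\min(R,T(E))$. Then $T\ge\delta n^{-a}\ge n^{-1/5}$, so (I2) is available up to radius $T$. Let $x'\in E$ satisfy $\|x'\|=R$, and let $y\in n^{-1}\mathbf Z^d$ be nearest to $Tx'/(2R)$. Then $T/4\le\|y\|\le T$ and $Q(y)\le Q(x')+Cn^{-2}$. The two inequalities (7) give $D(E+y)\le C(D(E)+R^\sigma+\epsilon_\lambda)$. By (I2), on $\Omega$,

$$\lambda T^2\le C\left(D(E)+R^\sigma+\epsilon_\lambda\log n\right).$$

Suppose that $\lambda\ge\bar\lambda$. Then $\lambda\ge\lambda_*$, and (10) gives $\epsilon_\lambda=\lambda\ell_\lambda^2\le\lambda T^2n^{-2a}$, so the last term can be absorbed. As $\lambda T^2=R^\sigma\lambda/\bar\lambda$, we obtain $D(E)\ge cR^\sigma\lambda/\bar\lambda$ once $\lambda/\bar\lambda$ exceeds a constant.

Together with (8), this gives $D(E)\ge cR^\beta\max(1,\lambda/\bar\lambda)$ for all $\lambda$. Finally, by (10),

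$$\epsilon_\lambda=\delta^\beta k^\gamma J^{2/(d+4)}(\lambda/\bar\lambda)^{1/(d+4)},$$

and $\beta-\gamma\ge1$. □

**Lemma 9** *Let $\sigma<\beta$. For every $m\ge1$ and all $t>0$,*

$$\sup_{f\in\mathcal F_{s,\beta}}P_f\left(\|\check x_n-x_f\|>t\delta\right)\le C_m(t^{-m}+n^{-m}).$$

*Proof.* We may assume that $t$ exceeds a large constant. Condition on a first sample in $\Omega$. Of any two windows, one beats the other. Thus the selected window $\hat E$ satisfies

$$\operatorname{diam}(\hat E\cup E_0)\le\max(V(\hat E),V(E_0))=V(E_0).$$

It is therefore enough to bound the probability that $V(E_0)>2t\delta$.

Put $\xi_E=(\hat f_2(E)-\bar f(E))/\epsilon_\lambda$. By Lemma 6, $P_f(|\xi_E|>x)\le Ce^{-x}$.

Suppose that $E$ beats $E_0$ and $\Delta=\operatorname{diam}(E\cup E_0)>2t\delta$. In the notation of Lemma 8, we then have $k>t$ and $R/2\le\Delta\le2R$. By (11),

$$\epsilon_\lambda\xi_E\ge D(E)+\epsilon_\lambda\log^2(1+J/2)-C(1+|\xi_{E_0}|)D(E)/k .$$

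Outside an event of probability $Ce^{-ct}$, on which $|\xi_{E_0}|>ct$, it follows that

$$\xi_E\ge D(E)/(2\epsilon_\lambda)+\log^2(1+J/2). \tag{14}$$

For a given window, (14) has probability at most $C_m(\epsilon_\lambda/D(E))^m\exp\{-\log^2(1+J/2)\}$, and also at most $C\exp\{-\log^2(1+J/2)\}$. By the second bound, the windows with $J>n^a$ contribute at most $\exp(-c\log^2n)$ in total.

Group the other windows by $\lambda$ and by the integers $i,j\ge0$ with $2^i\le k<2^{i+1}$ and $2^j\le J<2^{j+1}$. The centers in one group lie in $B(0,2^{i+1}\delta)$. By (I1) they are more than $2^{i-j-1}\delta$ apart. Hence a group has at most $C2^{jd}$ members.

For fixed $i,j$, the number $\bar\lambda$ is determined up to a constant factor. The sum over dyadic $\lambda$ of the $m$th power of the last factor in Lemma 8 is thus bounded. The total contribution of these windows is at most

$$C_m\sum_{i:\,2^{i+1}>t}2^{-im}\sum_{j\ge0}2^{j(d+m)}\exp\{-\log^2(1+2^{j-1})\}\le C_mt^{-m}.\qquad\square$$

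### 4.3 Upper bounds in Theorems 1 and 2

Since $\|\check x_n-x_f\|\le3$, Lemma 9 with large $m$ gives the upper bound for $s<\beta$ and for part 2 of Theorem 2. The remaining cases are covered by a kernel estimator. If $\beta<\sigma$, we first replace $\beta$ by 2, using Lemma 5.

**Lemma 10** *Let $s>\beta$, or let $s=\beta$ and $2L<b$. Put $h=n^{-1/(2s+d)}$. For a suitable kernel $K$, a maximizer $\hat x$ over $B(0,1)$ of the kernel estimator $f_n$ with bandwidth $h$ satisfies $E_f\|\hat x-x_f\|^p\le Ch^{p(s-1)/(\beta-1)}$.*

*Proof.* For each $\eta>0$ there is a smooth kernel $K$, supported in $B(0,1)$, which reproduces polynomials of degree less than $s$ and has $\|K\|_1\le1+\eta$. To construct it, take a smooth probability density $K_0$ supported in $B(0,1)$ and put $K=\sum_{j=0}^{\lceil s\rceil}a_jt_j^{-d}K_0(\cdot/t_j)$. Here the $t_j\in(0,1]$ are distinct, and the $a_j$ are the Lagrange weights for extrapolation from the nodes $t_j$ to $0$. When $t_0\to0$ with the other nodes fixed, $a_0\to1$ and the other weights tend to zero.

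Move the origin to $x_f$, and put $R=\|x\|$ and $F=E_ff_n=K_h*f$. For $R\le r/2$ we have $F=P_f+K_h*(f-P_f)$ and $P_f(x)-P_f(0)\le-bR^\beta+LR^s$. The increment of $K_h*(f-P_f)$ between $0$ and $x$ is at most $(1+C\eta)LR^s$ if $R\ge h/\eta$. If $R\le h/\eta$, it is at most $C_\eta Rh^{s-1}$, by differentiating the kernel.

Choose $r_1\le r/2$ such that $(2+C\eta)Lr_1^{s-\beta}<b$ for all small $\eta$. For $R\le r_1$ we obtain

$$F(x)-F(0)\le-cR^\beta+CRh^{s-1}. \tag{15}$$

For $R>r_1$ we have $F(x)\le(1+\eta)(f(0)-b(r_1/2)^\beta)$, while $F(0)=f(0)+O(h^s)$. With a small fixed $\eta$, (15) therefore holds for all $R\le2$.

Let $\zeta(v)=h^{-s}(f_n-F)(hv)$ and let $q>d+p$. By Rosenthal's inequality (Petrov 1995, Theorem 2.9), $\zeta$ and its first two derivatives have $q$th moments bounded uniformly in $v$. For $j\in\mathbf Z^d$, let $Z_j$ be the supremum of $|\zeta|+\|\nabla\zeta\|$ over $j+[0,1]^d$. The Sobolev embedding $W^{1,q}\subset L_\infty$ on a cube gives $E_fZ_j^q\le C$. Hence

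$$Z=\sup_{v\ne0}\frac{|\zeta(v)-\zeta(0)|}{\|v\|}\le C\sup_j\frac{Z_j}{1+\|j\|}$$

satisfies $E_fZ^q\le C\sum_j(1+\|j\|)^{-q}\le C$. Now $f_n(\hat x)\ge f_n(0)$ and (15) give $c\|\hat x\|^{\beta-1}\le(C+Z)h^{s-1}$. □

### 4.4 Proof of Theorem 3

By Lemma 6 with $\theta=\sqrt{\log n}$, the true density is accepted with probability at least $1-n^{-p}$ when $A$ is large. If two densities $f,g\le f^*$ are both accepted, then

$$|\bar f(E)-\bar g(E)|\le C(\tilde n|E|)^{-1/2}\quad\text{for all ellipsoids }E\subset B(0,3). \tag{16}$$

This is trivial for $\tilde n|E|\le2$. Otherwise it follows by approximating $E$ from $\mathcal E_n$.

**Lemma 11** *Let $f\in\mathcal F_{s,\beta}$ and $g\in\mathcal F_{s',\beta'}$ satisfy (16), where $s,s'\in[s_*,s^*]$. Put $R=\|x_f-x_g\|$ and $\nu=\nu(s,\beta)$. With constants free of $s'$ and $\beta'$:*

1. *if $s>\beta$ and $s'\ge s-1/\log n$, then $R\le C\tilde n^{-1/\nu}$;*
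2. *if $4\le s<\beta$ and $s'\ge4$, then $R\le C\tilde n^{-1/\nu}$;*
3. *if $s<\min(\beta,4)$ and $s'\ge4$, then $R\le Cn^{-1/\nu}$.*

*Proof.* Let $\rho_0=\tilde n^{-1/(d+4)}$. By (7) and (16),

$$\bar f(B(x_g,\rho_0))\ge g(x_g)-C\rho_0^2\ge\bar g(B(x_f,\rho_0))-C\rho_0^2\ge f(x_f)-C\rho_0^2 .$$

By (8), $R\to0$ uniformly. We may also assume that $R\ge n^{-1/\nu}$.

*Part 1.* Replace $\beta$ by 2 if $\beta<4$. Put $h=\tilde n^{-1/(2s+d)}$, $\rho=\max(R,h)$, and $\Pi=P_f(\cdot-x_f)-P_g(\cdot-x_g)$. Since $\rho\ge R\ge1/n$, we have $\rho^{s'}\le C\rho^s$ and $R^{s'}\le CR^s$. Thus $|f-g-\Pi|\le C\rho^s$ on $B(x_f,2\rho)$. By (16), the average of $\Pi$ over $B(y,\rho)$ is $O(\rho^s)$ for all $y\in B(x_f,\rho)$.

Averaging over unit balls preserves the leading terms of a polynomial, so it is injective on polynomials of degree less than $s^*$. Equivalence of norms and scaling now give $\|\nabla\Pi\|\le C\rho^{s-1}$ on $B(x_f,\rho)$. Hence

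$$bR^\beta\le(f-g)(x_f)-(f-g)(x_g)\le CR\rho^{s-1}.$$

Since $s>\beta$ and $R\to0$, we must have $\rho=h$. Thus $R^{\beta-1}\le Ch^{s-1}$.

*Parts 2 and 3.* Here we use (4) and $W$ with $\tilde n$ in place of $n$. Choose $\eta\ge0$ with

$$(1+\eta)\sigma\le4,\qquad(1+\eta)(\sigma(d+3)+2)<2\nu,$$

and with $\eta>0$ if $\sigma<4$. This is possible because $\sigma<\beta$. Put

$$u=(x_g-x_f)/R,\qquad\rho=R^{1+\eta},\qquad\lambda=c\max\{Q_f(u),Q_g(u),\rho^{\sigma-2}\}\le1,$$

and write $\epsilon=\epsilon_\lambda$ and $\ell=\ell_\lambda$. Then

$$(\ell/\rho)^{2(d+4)}\le C\tilde n^{-2}\rho^{-\sigma(d+3)-2}\to0 .$$

In particular $\ell^4\le\ell^\sigma=\epsilon\ell^{\sigma-2}/\lambda\le\epsilon$.

Let $E_t=x_f+tu+W(\lambda,u)$ for $0\le t\le R$. By (7) and (9), $D_f(E_0)\le C\epsilon$ and $D_g(E_R)\le C\epsilon$. By (16), $|\bar f(E_t)-\bar g(E_t)|\le C\epsilon$. It follows that $|f(x_f)-g(x_g)|\le C\epsilon$, and therefore

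$$|D_f(E_t)-D_g(E_t)|\le C\epsilon,\qquad0\le t\le R. \tag{17}$$

We use (17) three times.

- At $t=R$, (8) gives $R^\beta\le C\epsilon$.
- At $t=0$, (7) for $g$ gives $Q_g(u)R^2\le C(\epsilon+R^4)$. Hence $D_g(E_\rho)\le C(\epsilon+R^4)$, again by (7).
- At $t=\rho$, (7) for $f$ then gives $Q_f(u)\rho^2\le C(\epsilon+R^4+\rho^\sigma)$.

Since $\rho\le R$ and $R^4\le\rho^\sigma$, we conclude that $\lambda\rho^2\le C(\lambda\ell^2+\rho^\sigma)$. As $\ell/\rho\to0$, this means $\lambda\le C\rho^{\sigma-2}$. Thus

$$R^{\beta(d+4)}\le C\lambda\tilde n^{-2}\le CR^{(1+\eta)(\sigma-2)}\tilde n^{-2},$$

that is, $R^{2\nu-\eta(\sigma-2)}\le C\tilde n^{-2}$. This proves part 2. It also proves part 3, where $\eta>0$ absorbs the logarithm. □

*Proof of Theorem 3.* The loss is bounded, so events of probability $O(n^{-p})$ are negligible. We may therefore assume that $f$ is accepted. Then $\hat s\ge s-1/\log n$, and $\hat s\ge4$ if $s\ge4$.

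If $s\ge4$, then $x_n^*=\tilde x_n$, and part 1 or 2 of Lemma 11 applies.

Let $s<\min(\beta,4)$. If $\hat s\ge4$, part 3 of Lemma 11 applies. Otherwise $\|x_n^*-\check x_n\|\le n^{-1/\nu_*}\le n^{-1/\nu}$, and Lemma 9 applies.

Let $\beta<s<4$. By part 1 of Lemma 11, $\|\tilde x_n-x_f\|\le C\tilde n^{-1/\nu}=o(n^{-1/\nu_*})$, because $\nu<d+4<\nu_*$. By Lemma 5, $f$ satisfies (1) and (2), with other constants, for indices $2<s''<\beta''$ arbitrarily close to 2. Choose these with $\nu(s'',\beta'')<\nu_*$. Lemma 9 then gives $\|\check x_n-x_f\|\le n^{-1/\nu_*}/2$ with probability $1-O(n^{-p})$. On this event $x_n^*=\tilde x_n$. □

### 4.5 Lower bounds in Theorems 1 and 2, and proof of Theorem 4

Let $B=B(0,2r)$, and let $B'$ be a set of volume 4 disjoint from $B$. Given $\Phi:B\to[-1/4,1/4]$, let $f_\Phi$ be the density which equals $1-\Phi$ on $B$, is constant on $B'$, and vanishes elsewhere. We take $r_0$ so small that $|B|\le1/4$, $br^2\le1/2$, $3r\le1$, and the functions $\Phi$ below are bounded by $1/4$. The constant value on $B'$ then lies in $[1/8,1/4]$.

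We have $f_\Phi\in\mathcal F_{s,\beta}$, with mode $w\in B(0,r)$, provided that on $B$

$$\Phi(x)-\Phi(w)\ge b\|x-w\|^\beta, \tag{18}$$

$$|\Phi(x)-P(x)|\le L\|x-w\|^s\quad\text{for a polynomial }P\text{ of degree less than }s. \tag{19}$$

Also, the $\chi^2$ divergence between two such densities is at most $C\int_B(\Phi_0-\Phi_1)^2$.

Write $x=(t,y)$, $w_0=0$, and $w_1=(\delta,0)$. For all small $\delta$ we construct $\Phi_0,\Phi_1$ which satisfy (18) and (19) at $w_0,w_1$ respectively, and

$$\int_B(\Phi_0-\Phi_1)^2\le C\delta^\nu, \tag{20}$$

where $n^{-1/\nu}$ is the rate to be proved. Let $\omega:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1]$, and equal to 0 on $[2,\infty)$.

**Tilting a peak.** This construction covers $s>\beta$ and part 1 of Theorem 2. If $\beta\ge4$, put $G=8b\|x\|^2\|x-w_1\|^2$. If $\beta<4$, put $G=0$ and replace $\beta$ by 2, which only strengthens (18). Let

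$$\Psi_i=G+2b(2\delta)^{\beta-2}\|x-w_i\|^2 .$$

Considering $\|x-w_i\|\le2\delta$ and $\|x-w_i\|>2\delta$ separately, we get $\Psi_i\ge2b\|x-w_i\|^\beta$ on $B$. Define $h$ by $\delta^{\beta-1}=\kappa h^{s-1}$, where $\kappa$ is a small constant, so that $\delta/h$ is small. Put

$$\Phi_0=\Psi_0,\qquad\Phi_1=\Psi_0+\omega(\|x\|/h)(\Psi_1-\Psi_0).$$

On $B(0,h)$ we have $\Phi_1=\Psi_1$. Elsewhere $\Phi_1\ge\min(\Psi_0,\Psi_1)\ge b\|x-w_1\|^\beta$. This gives (18).

The $\Psi_i$ are polynomials of degree less than $s$, and $|\Psi_1-\Psi_0|\le C\kappa h^{s-1}\max(\|x\|,h)$. Hence $|\Phi_1-\Psi_1|\le C\kappa\|x-w_1\|^s$, which gives (19). The integral in (20) is at most $Ch^{2s+d}=C\delta^\nu$. Note that $f_{\Phi_0}\in\mathcal F_{s',\beta}$ for all $s'\ge s$.

**Denting a peak.** This construction covers $s<\beta$ and part 2 of Theorem 2. Put $\kappa=\min(L/8,32b)$, and require of $r_0$ also that $32b(3r)^{\beta-\sigma}\le\kappa$. With $\rho(x)=\min_i\|x-w_i\|$, let

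- (a) $G=\kappa(\delta^{s-2}\rho^2+\rho^s)+\|y\|^2$, if $s<\min(\beta,4)$;
- (b) $G=\kappa\|x\|^2\|x-w_1\|^2+\|y\|^2$, if $4\le s<\beta$, or if $s=\beta$ and $L>b$;
- (c) $G=(2\kappa-L\|x\|^{\beta-4})\|x\|^2\|x-w_1\|^2+\|y\|^2$, if $s=\beta$ is even and $b/2<L\le b$.

Let $q_j=\delta^{\sigma-2}(t-j\delta)^2+\|y\|^2$ for $j=0,1$. In all three cases, $G\ge\kappa\rho^\sigma$ and $G\ge c\min(q_0,q_1)$ on $B$.

Put $\epsilon=\delta^\beta$, $N_j=\{q_j\le M\epsilon\}$, and $\omega_j=\omega(q_j/(M\epsilon))$, where $M$ is a large constant. The support of $\omega_j$ lies within distance $o(\delta)$ of $w_j$, and its volume is at most $C\epsilon^{d/2}\delta^{1-\sigma/2}$. We claim that

$$G\ge2b\|x-w_i\|^\beta\quad\text{on }B\setminus N_{1-i}. \tag{21}$$

If $\rho\ge\|x-w_i\|/2$, this follows from $G\ge\kappa\rho^\sigma$ and the condition on $r$. Otherwise $w_{1-i}$ is the nearer point and $\|x-w_i\|<2\delta$. Then $G\ge cq_{1-i}\ge cM\epsilon\ge2b(2\delta)^\beta$.

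Define

$$\Phi_i=G+\alpha\epsilon\,\omega_{1-i}.$$

We take $\alpha=2b$ if $s<\beta$, $\alpha\in(b,L)$ in case (b) with $s=\beta$, and $\alpha\in(b,2L)$ in case (c). On the support of $\omega_{1-i}$ we have $\epsilon=(1+o(1))\|x-w_i\|^\beta$. Since $\alpha>b$, this and (21) give (18). The volume bound gives (20), with $\nu=2\beta+d\beta/2+1-\sigma/2$.

It remains to check (19).

- Let $s<\beta$. The dent is $o(1)\|x-w_i\|^s$. In case (a), $G$ differs from $\kappa\delta^{s-2}\|x-w_i\|^2+\|y\|^2$ by at most $4\kappa\|x-w_i\|^s$. In case (b), $G$ has degree less than $s$ if $s>4$, and $G-\kappa\|x-w_i\|^4$ has degree three if $s=4$.
- Let $s=\beta$. In case (b), the only remainder is the dent, and $\alpha<L$. In case (c), $G+L\|x-w_i\|^\beta$ is a polynomial of degree less than $\beta$. The remainder is $-L\|x-w_i\|^\beta+\alpha\epsilon\,\omega_{1-i}$. It lies between $-L\|x-w_i\|^\beta$ and $L\|x-w_i\|^\beta$, because $\alpha<2L$.

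**A smooth null density.** For Theorem 4 with $4\le s<\beta$ we need $\Phi_0$ to be a polynomial. With $G$ from (b), $v=t/\delta$, and $\pi(v)=3v^2-2v^3$, put

$$\Phi_0=G+2b\epsilon\,\pi(v),\qquad\Phi_1=\Phi_0+4b\epsilon\,\omega_0 .$$

Properties (19) and (20) follow as above.

For (18), note that $G\ge\kappa\delta^4v^2(1-v)^2$ and $\epsilon=o(\delta^4)$. We have $\pi(v)\ge-Cv^2(1-v)^2$ for all $v$, so $\Phi_0\ge G/2$. Next,

$$\Phi_1-\Phi_1(w_1)=G+2b\epsilon\,(\pi(v)-1+2\omega_0).$$

This is at least $G/2$ outside $N_0$. Indeed, for $|v|\ge1/2$ we have $1-\pi(v)\le8v^2(1-v)^2$. For $|v|<1/2$ we have $1-\pi(v)\le1$ and $G\ge cM\epsilon\ge4b\epsilon$.

So (21) gives (18) for $\Phi_i$ outside $N_{1-i}$. On $N_{1-i}$ we have directly $\Phi_i-\Phi_i(w_i)\ge(2-o(1))b\epsilon$. As $\Phi_0$ has degree four, $f_{\Phi_0}\in\mathcal F_{s',\beta}$ for all $s'>4$.

**Final step.** We use the two-point argument of Lepski (1990) and Brown and Low (1996). Let $P_i$ be the law of the sample under $f_{\Phi_i}$, and let $\mathcal A=\{\|x_n\|\ge\delta/2\}$. On $\mathcal A$ the error under $P_0$ is at least $\delta/2$. On $\mathcal A^c$ the error under $P_1$ is at least $\delta/2$. By (20) and the Cauchy–Schwarz inequality,

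$$P_1(\mathcal A)^2\le P_0(\mathcal A)\exp(Cn\delta^\nu). \tag{22}$$

Choose $\delta$ so that $Cn\delta^\nu=\log2$. Then $P_0(\mathcal A)\ge1/8$ or $P_1(\mathcal A^c)\ge1/2$. This proves the lower bounds in Theorems 1 and 2.

For Theorem 4, use a pair with $f_{\Phi_0}\in\mathcal F_{s',\beta}$, and choose $\delta$ so that $Cn\delta^\nu=(pa/2)\log n$. By Markov's inequality and the hypothesis, $P_0(\mathcal A)=O(n^{-pa})$. Then (22) gives $P_1(\mathcal A)\to0$. The risk at $f_{\Phi_1}$ is therefore at least $(1-o(1))(\delta/2)^p$, where $\delta$ is a constant multiple of $(\log n/n)^{1/\nu}$. □
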